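# Optimal Annotation Plans for PAC Learning from Noisy Annotators with Known and Unknown Noise Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Garg, Bhattacharya, Sundararajan and Shevade gave a sufficient condition on the numbers of examples that a PAC learner buys from $n$ noisy annotators. It applies to finite concept classes and known noise rates below $1/3$. We give a linear condition that is both necessary and sufficient, up to absolute constants, in the worst case over classes of a given VC dimension and cardinality. It covers infinite classes and all noise rates in $[0,1/2]$, and leaves no logarithmic gap in any parameter. We then determine, again up to absolute constants, the factor by which the condition must be strengthened when the noise rates are unknown. This factor stays bounded until the number of annotators is large. As an application, we obtain a truthful auction that, under a regularity condition, is within a constant factor of the cheapest combination of mechanism and learning algorithm.

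## 1 Background

Labels bought from a crowd vary in price and in reliability. A buyer therefore needs an exchange rate between annotators, and needs to know what is lost if their reliabilities are hidden.

[Garg et al., 2012] studied a learner who receives $m_i$ examples from annotator $i$, each mislabeled with a known probability $\eta_i<1/3$. Their Theorem 1 says that the Minimum Disagreement Algorithm (MDA) learns a class of $N$ concepts with error $\epsilon$ and confidence $1-\delta$ if

$$\sum_i m_i\ln\frac1{1-\epsilon(1-e^{-(1-3\eta_i)/8})}\ \ge\ \ln(N/\delta).\tag{1}$$

They use (1) as the constraint of a procurement auction, and prove no converse.

Related work falls into two groups. The first concerns a single source. Classical bounds under classification noise are due to [Angluin and Laird, 1988], [Simon, 1996] and [Aslam and Decatur, 1996]. For VC classes, [Hanneke, 2016], building on [Simon, 2015], removed the factor $\ln(1/\epsilon)$ from the noiseless sample complexity. At a constant noise level this factor is necessary for rich classes [Massart and Nédélec, 2006], and local entropy describes its dependence on the class [Zhivotovskiy and Hanneke, 2018]. The optimal agnostic bound was found recently by [Mathiasen et al., 2026].

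The second group concerns several sources. For known rates, [van Rooyen and Williamson, 2018] and [Scott and Zhang, 2019] analyze weighted empirical risks. The latter obtain a bound of order $(\sum_i m_i(1-2\eta_i)^2)^{-1/2}$ for kernel predictors. For unknown rates, [Khetan et al., 2018] grade annotators against a preliminary classifier, while [Heinecke and Reyzin, 2019] use repeated labels and adaptive queries to locate a good annotator. [Hanneke and Kpotufe, 2022] and [Hanneke and Xu, 2026] prove that adaptation to unknown source qualities can be impossible in a more general multitask model. A square root of the number of sources appears in the latter's lower bound. To our knowledge, no earlier work determines the feasible plans, or the cost of not knowing the rates, up to constant factors.

To state the results, suppose the class has VC dimension at most $d\ge1$ and at most $N$ concepts, where $2^d\le N\le\infty$. Put

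$$\ell=\ln\frac1\delta,\qquad L=\min\Big\{\ln\frac1\epsilon,\frac{\log_2N}{d}\Big\},\qquad T=\frac{dL+\ell}{\epsilon},\qquad s=\frac{dL+\ell}{d+\ell}.$$

Define the **value** of one label and of a plan by

$$\psi(\eta)=\min\Big\{\ln\frac1{4\eta(1-\eta)},\ s\Big\},\qquad V=\sum_{i=1}^n m_i\psi(\eta_i).$$

Our contributions are as follows.

- **Known rates (Theorem 1).** There are absolute constants $c,C>0$ such that $V\ge CT$ suffices for every such class. For one such class, every plan with $V\le cT$ is insufficient for every learner.
- **Unknown rates (Theorem 2).** The smallest threshold on $V$ that guarantees learning without knowledge of the rates, over all plans with $n$ annotators, is
$$\Theta\left(T\Big(1+\frac{s}{\ln(1+\sqrt{T/n})}\Big)\right).$$
The learner uses no trusted labels, repeated labels or adaptive queries.
- **Procurement (Theorem 3).** With the new value function and under a regularity condition, the minimum allocation rule of [Garg et al., 2012] is approximately optimal among all mechanisms that permit PAC learning.

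## 2 PAC Learning and Optimal Bounds

### 2.1 The model with $n$ noisy annotators

Concepts take values in $\{-1,+1\}$. The target $f\in\mathscr C$ and the distribution $D$ are unknown. For a classifier $h$, write $\Delta_h=\{x:h(x)\ne f(x)\}$ and $\mathrm{err}(h)=D(\Delta_h)$. An example from annotator $i$ is a pair $(x,y)$ with $x\sim D$ and $y=\xi f(x)$, where $\xi=-1$ with probability $\eta_i\in[0,1/2]$ and $\xi=1$ otherwise. All instances and signs are independent. We make the usual measurability assumptions.

- An **annotation plan** $(m_1,\dots,m_n)$ lists the number of examples from each annotator.
- A **blind** learner knows $\mathscr C,\epsilon,\delta$ and who supplied each example. An **informed** learner also knows $\eta=(\eta_1,\dots,\eta_n)$. Either may be randomized and may output a classifier outside $\mathscr C$.
- A learner satisfies the **PAC bound** at a given plan and $\eta$ if $\mathbb P(\mathrm{err}>\epsilon)\le\delta$ for all $f$ and $D$. The plan is **feasible** for $\mathscr C$ at $\eta$ if some informed learner does so.

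The letters $c,C$ denote positive absolute constants that may change between occurrences. We assume $\epsilon,\delta\le\epsilon_0$ for a small absolute constant $\epsilon_0$. Section 2.2 needs only $\epsilon,\delta\le1/16$.

Write $\gamma=1-2\eta$ and $b(\eta)=-\ln(1-\gamma^2)$, so that $\psi=\min\{b,s\}$. We have

$$1\le s\le L\le\ln\tfrac1\epsilon,\qquad \epsilon T=s(d+\ell),\qquad \gamma^2\le\min\{b,1\}\le2\gamma^2,\qquad \gamma^2\le\psi\le2s\gamma^2.$$

Dividing $\epsilon$ and $\delta$ by absolute constants changes $L,\ell,T,s,\psi$ and $\ln(1+\sqrt{T/n})$ by at most absolute factors. For our upper bounds it is therefore enough to obtain error $C\epsilon$ with probability $1-C\delta$.

We use two standard facts about a family of sets of VC dimension at most $d$.

**(F1)** [Haussler, 1995]. Under any probability measure and for any $\alpha\in(0,1]$, the family contains an $\alpha$-cover of size at most $e(d+1)(2e/\alpha)^d$.

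**(F2)** [Boucheron et al., 2005, Theorem 5.1], with Sauer's lemma. Let $P_m$ be the empirical measure of $m$ independent draws from $P$. With probability at least $1-\beta$, every set $E$ in the family satisfies
$$P(E)\le2P_m(E)+C\,\frac{d\ln(e+m/d)+\ln(1/\beta)}m.$$

### 2.2 A majority vote of weighted MDAs

Both upper bounds use the algorithm below. Weighting MDA was suggested in the conclusion of [Garg et al., 2012]. The overlapping subsamples and the voting argument in Step 3 of Lemma 2 come from [Hanneke, 2016]. The new task is to control voters that make mistakes on their training data and whose labels differ widely in reliability.

**Algorithm 1 (Vote).** *The input is an accuracy $\epsilon$ and $M$ examples with weights $w_t\ge0$.*

1. *Shuffle the examples uniformly. Let $J=\lfloor\log_4(1/\epsilon)\rfloor$. For $1\le j\le J$ and $k\in\{1,2,3\}$, fix disjoint blocks $B_{j,k}$ of $\lfloor M4^{-j}\rfloor$ positions. If a block is empty, output any concept.*
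2. *For $\sigma\in\{1,2,3\}^J$, let $I_\sigma$ be the union of the blocks $B_{j,k}$ with $k\ne\sigma_j$. Using only the instances in $I_\sigma$, choose a smallest $\epsilon^3$-cover $\mathcal H_\sigma\subseteq\mathscr C$ under their empirical measure, and an order on it for breaking ties.*
3. *Let $h_\sigma\in\mathcal H_\sigma$ minimize $\sum_{t\in I_\sigma}w_t\mathbf 1(h(x_t)\ne y_t)$. Output the majority vote of all $h_\sigma$.*

Multiplying all weights by a positive number does not change the output. Call deterministic weights **admissible** if, after such a multiplication, there are numbers $u_t\in[0,s]$ with sum $U$ such that

$$U\ge8T,\qquad \sum_t\big(\mathbb Ee^{u_t-w_t\xi_t}-1\big)\le0,\qquad \sum_t\big(\mathbb Ee^{w_t\xi_t}-1\big)\le U/\epsilon^2.\tag{2}$$

The learner need not know the $u_t$. Since (2) constrains only sums, it also tolerates some badly chosen weights. Both features will matter when the rates are unknown.

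**Lemma 1** *Let the $x_t$ be independent draws from $D$. Fix a set $R$ and numbers $v_t\in[0,1]$ with $\sum_tv_t\ge\mu>0$. With probability at least $1-\beta$, all $h\in\mathscr C$ satisfy*
$$\mu D(R\cap\Delta_h)\le C\Big[\sum_tv_t\mathbf 1(x_t\in\Delta_h)+d\ln\Big(e+\frac{\mu D(R)}d\Big)+\ln\frac1\beta\Big].$$

**Proof:** Scale the $v_t$ down so that they sum to $\mu$, and put $\nu=\mu D(R)$. The claim is trivial if $\nu\le8\ln(4/\beta)$. Otherwise, retain $x_t$ if it lies in $R$ and an independent coin of bias $v_t$ shows heads. By the Chernoff bound, at least $\nu/2$ points are retained except with probability $\beta/4$.

Given their indices, the retained points are independent draws from $D(\cdot\mid R)$. Let $r_h$ count those in $\Delta_h$. The last term of (F2) decreases in $m$. Hence, outside an event of total probability $\beta/2$, all $h$ satisfy
$$\mu D(R\cap\Delta_h)\le4r_h+\Gamma,\qquad\Gamma=C[d\ln(e+\nu/d)+\ln(4/\beta)].$$

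Suppose the instances admit an $h$ with $\mu D(R\cap\Delta_h)>8\sum_tv_t\mathbf 1(x_t\in\Delta_h)+\Gamma$. By Markov's inequality over the coins, this $h$ violates the last display with conditional probability at least $1/2$. Such instances therefore have probability at most $\beta$. Q.E.D.

**Lemma 2** *With admissible weights, Algorithm 1 has error at most $C_0\epsilon$ with probability at least $1-6\delta$, where $C_0$ is an absolute constant.*

**Proof:** Put $\mu_j=4^{-j}U/(8s)$ and $\Lambda=\mu_J$. Since $\epsilon\le4^{-J}<4\epsilon$, we have
$$d+\ell\le\Lambda,\qquad dL\le s\Lambda,\qquad\epsilon U\le8s\Lambda.$$
Also $M\ge U/s$, so $M4^{-J}\ge1$ and $|B_{j,k}|\ge M4^{-j}/2$.

Call $(w,u,\xi)$ the *mark* of an example, and from now on index examples by their shuffled positions. The instances are i.i.d. and independent of the sequence of marks. For a nonnegative function $F$, let $\bar F$ be the average of $\mathbb EF(\text{mark})$ over the $M$ original examples. For every fixed set $I$ of positions,

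$$\mathbb E\prod_{t\in I}F(\text{mark}_t)\le\bar F^{\,|I|}.\tag{3}$$

Indeed, the left side is the elementary symmetric mean of order $|I|$ of these $M$ expectations, so (3) is Maclaurin's inequality.

*Step 1: each voter makes few weighted mistakes.* Fix $\sigma$ and condition on all instances. Define
$$W(h)=\sum_{t\in I_\sigma}u_t\mathbf 1(x_t\in\Delta_h),\qquad S(h)=\sum_{t\in I_\sigma}w_t\xi_t\mathbf 1(x_t\in\Delta_h).$$
Here $S(h)$ is the weighted loss of $h$ minus that of $f$. Let $h^\circ\in\mathcal H_\sigma$ differ from $f$ at no more than $\epsilon^3M$ positions of $I_\sigma$. By (2) and (3),
$$\mathbb Ee^{W(h)-S(h)}\le1\quad(h\in\mathcal H_\sigma),\qquad \mathbb Ee^{S(h^\circ)}\le\Big(1+\frac U{\epsilon^2M}\Big)^{\epsilon^3M}\le e^{\epsilon U}.$$

Write $W_\sigma=W(h_\sigma)$. Since $S(h_\sigma)\le S(h^\circ)$,
$$e^{W_\sigma}\le e^{S(h^\circ)}\sum_{h\in\mathcal H_\sigma}e^{W(h)-S(h)}.$$
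By (F1) and $|\mathcal H_\sigma|\le N$, we have $\ln|\mathcal H_\sigma|\le CdL$. The Cauchy–Schwarz inequality now gives $\mathbb Ee^{W_\sigma/2}\le e^{Cs\Lambda}$.

For a string $\pi$ of length $j-1$, let $\bar W_\pi$ be the average of $W_\sigma$ over all $\sigma$ extending $\pi$. By convexity, $\bar W_\pi$ obeys the same moment bound. Put $\beta_j=6^{-j}\delta$. Except with probability $\beta_j$,

$$\bar W_\pi\le Cjs\Lambda.\tag{4}$$

*Step 2: each block has enough weight.* Let $v_t=u_t/s$. Using $e^{-v}\le1-v/2$ in (3) gives $\mathbb E\exp(-\sum_{B_{j,k}}v_t)\le e^{-2\mu_j}$. Thus $\sum_{B_{j,k}}v_t\ge\mu_j$ for all blocks, except with probability $3\sum_je^{-\mu_j}\le4\delta$.

*Step 3: voting.* Let $G_\pi$ be the majority vote of the $h_\sigma$ with $\sigma$ extending $\pi$. Let $e_j$ be the largest error of $G_\pi$ over strings of length $j$.

Fix $\pi$ of length $j-1$. If $G_\pi$ errs at $x$, then $G_{\pi k}$ errs at $x$ for some $k$. Moreover, at least a fraction $(\frac12-\frac13)/\frac23=\frac14$ of the voters that extend $\pi$ but not $\pi k$ err at $x$. Hence

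$$\mathrm{err}(G_\pi)\le4\sum_{k=1}^3\ \operatorname*{avg}_{\sigma\text{ extends }\pi,\ \sigma_j\ne k}D(\Delta_{G_{\pi k}}\cap\Delta_{h_\sigma}).\tag{5}$$

Condition on all marks and on the instances outside $B_{j,k}$. This fixes $G_{\pi k}$. Apply Lemma 1 to that block with $R=\Delta_{G_{\pi k}}$, $\mu=\mu_j$ and $\beta=\beta_j$. If $\sigma_j\ne k$, then $B_{j,k}\subseteq I_\sigma$, so the empirical term for $h_\sigma$ is at most $W_\sigma/s$. Its average in (5) is at most $3\bar W_\pi/(2s)$. With (4), we obtain
$$\mu_je_{j-1}\le C\big[j\Lambda+d\ln(e+\mu_je_j/d)\big].$$
These inequalities hold for all $j$ except with probability $4\delta+\sum_j(3^{j-1}+3^j)\beta_j\le6\delta$.

Put $z_j=\mu_je_j/\Lambda$. The function $x\mapsto x\ln(e+a/x)$ is increasing for $a\ge0$, and $d\le\Lambda$. Therefore
$$z_{j-1}\le C[j+\ln(e+z_j)]\le z_j/2+C'j$$
for an absolute constant $C'$. Since $z_J\le1$, iteration gives $z_0\le C$. The output has error $e_0=4^{-J}z_0\le C_0\epsilon$. Q.E.D.

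**Lemma 3** *For weights $g_t\in[0,1]$, let $X=\sum_tg_t\gamma_t$ and $Y=\sum_tg_t^2$, where $\gamma_t=\mathbb E\xi_t$. If $\min\{X,X^2/Y\}\ge32T$, the weights are admissible.*

**Proof:** Take $\tau=\frac12\min\{1,X/Y\}$, $w_t=\tau g_t$ and $u_t=w_t\gamma_t/2$. Then $U=\tau X/2\ge8T$. Use $e^z\le1+z+z^2$ for $|z|\le1$, and note that $\mathbb E(u_t-w_t\xi_t)^2\le w_t^2$. The two sums in (2) are at most $-\tau X/2+\tau^2Y\le0$ and $\tau X+\tau^2Y\le3U$, respectively. Q.E.D.

### 2.3 Feasible annotation plans with known noise rates

All our lower bounds use one class of sparse concepts, of the kind considered by [Massart and Nédélec, 2006]. Let $q=\lfloor2^L\rfloor$, so that $q\ge\max\{2,2^{L/2}\}$. Take $d$ groups of $q-1$ points, and give each point mass $5\epsilon/d$. The total is at most $5\epsilon^{1-\ln2}<1$, and the remaining mass goes to one extra point.

The class $\mathscr C_0$ consists of the concepts that are positive on at most one point of each group and negative elsewhere. It has VC dimension $d$ and $q^d\le N$ members. Let $f_0\equiv-1$. Every concept is within distance $5\epsilon$ of $f_0$.

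Write $P_f$ for the law of the data and the learner's coins under target $f$, and $P_0=P_{f_0}$. Let $E_f$ be the event that the output is within $\epsilon$ of $f$. For a blind learner, we also allow these laws to be averaged over a random $\eta$ whose distribution does not depend on $f$.

**Lemma 4** *(a) Any classifier is within $\epsilon$ of at most a fraction $e^{-dL/15}$ of $\mathscr C_0$.*

*(b) If $P_f(E_f)\ge1-\beta$ for all $f$, then some $f$ satisfies $P_0(E_f)\le\min\{\beta,e^{-dL/15}\}$ and*
$$\mathrm{KL}(P_f\|P_0)\ge(1-\beta)\max\{\ln(1/\beta),dL/15\}-\ln2.$$

**Proof:** Let $W$ count the groups on which the classifier differs from a uniformly random concept. The groups are independent, and agreement on a given group has probability at most $1/q$. Thus $\mathbb Eq^{-W}\le((2-1/q)/q)^d\le q^{-2d/5}$. Distance at most $\epsilon$ requires $W\le d/5$, which has probability at most $q^{-d/5}\le e^{-dL/15}$. This proves (a).

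By averaging, some $f$ has $P_0(E_f)\le e^{-dL/15}$. Any $f$ at distance $5\epsilon$ from $f_0$ has $P_0(E_f)\le\beta$, because $E_f$ and $E_{f_0}$ are disjoint. Choose the better of the two, and apply the data processing inequality to the indicator of $E_f$. Q.E.D.

We can now characterize the feasible plans.

**Theorem 1** *There are absolute constants $C_1,\epsilon_0>0$ such that the following hold for all $d\ge1$, $2^d\le N\le\infty$ and $\epsilon,\delta\le\epsilon_0$, for every plan, and for every $\eta\in[0,1/2]^n$.*

*(i) If $V\ge C_1T$, the plan is feasible for every class with VC dimension at most $d$ and at most $N$ concepts.*

*(ii) If $V\le T/1000$, the plan is not feasible for $\mathscr C_0$.*

*Remarks:* For a finite class one may take $d=\lfloor\log_2N\rfloor$. Then $s\le2$, and up to constants the condition reads
$$\epsilon\sum_im_i(1-2\eta_i)^2\ \gtrsim\ \ln(N/\delta).$$
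In comparison, the coefficients in (1) are of order $\epsilon(1-3\eta_i)$ and vanish at $1/3$. A smaller VC dimension improves the condition further.

For one annotator, the theorem gives a sample complexity of order
$$m^*(\eta)=\frac{d+\ell}\epsilon+\frac{dL+\ell}{\epsilon\,b(\eta)}.$$
For several annotators, it says that the fractions $m_i/m^*(\eta_i)$ must add up to a constant. Thus every label contributes its share, and in the worst case no mixture of annotators gains more than a constant factor over the sum of the shares.

**Proof:** (i) We truncate the classical log-odds weights [Nitzan and Paroush, 1982]. For an example with rate $\eta$, choose $\eta'\in[\eta,1/2]$ with $b(\eta')=\psi(\eta)$. Set
$$\gamma'=1-2\eta',\qquad w=\tfrac12\ln\frac{1-\eta'}{\eta'},\qquad u=\psi(\eta)/2.$$
Then $\cosh w=e^u$ and $\tanh w=\gamma'$, so $\mathbb Ee^{\pm w\xi}=e^u(1\pm\gamma\gamma')$. Since $\gamma\ge\gamma'$,
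$$\mathbb Ee^{u-w\xi}\le e^{2u}(1-\gamma'^2)=1.$$
Since $\gamma\gamma'\le\gamma^2\le2u$,
$$\mathbb Ee^{w\xi}-1\le e^{3u}-1\le3u\epsilon^{-3/2}\le u/\epsilon^2.$$
The weights are therefore admissible when $V\ge16T$. Apply Lemma 2 and rescale $\epsilon$ and $\delta$.

(ii) Suppose an informed learner satisfies the PAC bound. The KL divergence between the laws of a noisy $+1$ and a noisy $-1$ is $\gamma\ln\frac{1+\gamma}{1-\gamma}$. Comparing power series shows that this is at most $2b(\eta)$.

First let $f$ be uniform on $\mathscr C_0$. At a point of one of the groups, $f$ is positive with probability $1/q$. With $H$ denoting binary entropy, a label there carries mutual information at most
$$\min\{2b(\eta)/q,\ H(1/q)\}\le2\min\{b(\eta),L\}/q.$$
These points have total mass below $5\epsilon q$, and $\min\{b,L\}\le L\psi/s$. The examples are independent given $f$, so their total information about $f$ is at most $10\epsilon LV/s$. By Lemma 4(a) and Fano's inequality, it is at least $(1-\delta)dL/15-H(\delta)\ge dL/30$. Hence

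$$\epsilon V/s\ge d/300.\tag{6}$$

Next take $f$ from Lemma 4(b) with $\beta=\delta$. Since $\max\{\ell,dL/15\}\ge\epsilon T/16$, we have $P_0(E_f)\le e^{-\epsilon T/16}$. Put $\theta=1/(2s)$. At a point where $f\ne f_0$, Jensen's inequality shows that the two label laws $p,p_0$ satisfy
$$\sum_yp(y)^{1-\theta}p_0(y)^\theta\ge e^{-2\theta b(\eta)}\ge1-\psi(\eta)/s.$$
Multiply over the examples, and apply Hölder's inequality on $E_f$ and on its complement:
$$e^{-10\epsilon V/s}\le\prod_i\Big(1-\frac{5\epsilon\psi(\eta_i)}s\Big)^{m_i}\le\int dP_f^{1-\theta}dP_0^\theta\le P_0(E_f)^\theta+\delta^{1-\theta}\le2e^{-\ell/32}.$$
For small $\delta$, this gives $\epsilon V/s\ge\ell/640$. Together with (6), it yields $\epsilon V/s\ge(d+\ell)/940$, that is, $V\ge T/940$. Q.E.D.

### 2.4 Annotation plans with unknown noise rates

Put
$$\lambda=\ln(1+\sqrt{T/n}),\qquad r=\min\{s,\lambda\}.$$
Call annotator $i$ **large** if $m_i\ge10$, and **small** otherwise. A large annotator contributes $k_i=\lfloor m_i/5\rfloor\ge m_i/7$ examples to each of five disjoint folds. All examples from small annotators go to fold 5.

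The algorithm computes two sets of weights. The first suits moderate and heavy noise. The second gives extra weight to nearly perfect annotators, whom it grades against a preliminary classifier as in [Khetan et al., 2018].

**Algorithm 2 (Blind Vote).** *If there is no large annotator, run Algorithm 1 with unit weights. Otherwise:*

1. *Choose a smallest $1/100$-cover $\mathcal H\subseteq\mathscr C$ under the empirical measure of fold 1.*
2. *For large $i$, let $Z_i(h)=k_i^{-1/2}\sum yh(x)$, summing over the examples of $i$ in fold 2. Let $\hat h\in\mathcal H$ maximize the Euclidean norm $\|Z(h)\|$. Set $g_i=|Z_i(\hat h)|/\sqrt{k_i}$ for large $i$, and $g_i=1$ for small $i$.*
3. *Run Algorithm 1 on fold 3 with weights $g_i$ and accuracy $\sqrt\epsilon$. Call the output $\tilde h$.*
4. *For large $i$, let $R_i$ count the labels of $i$ in fold 4 that disagree with $\tilde h$. Set $\omega_i=\min\{r,\ln(k_i/R_i)\}$, with $\omega_i=r$ if $R_i=0$. Let $G=\{i\text{ large}:\omega_i\ge8\}$.*
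5. *Test whether $\sum_{i\in G}k_i\omega_i\ge32T$. If so, use weights $\omega_i$ on $G$ and zero elsewhere. If not, use the weights $g_i$. Run Algorithm 1 on fold 5 with these weights and accuracy $\epsilon$.*

In the next two lemmas we assume $V\ge2KT(1+s/\lambda)$, where $K$ is a sufficiently large absolute constant. Let $A=\sum_im_i\gamma_i^2$. Since $V\le2sA$ and $\lambda\le\sqrt{T/n}$,

$$A\ge K\big(T/s+\sqrt{nT}\big).\tag{7}$$

Recall that $T/s\ge d+\ell$.

**Lemma 5** *With probability at least $1-2\delta$, the weights $g_i$ on fold 5 satisfy $X\ge A/20$ and $Y\le9n+2A$, in the notation of Lemma 3. If $A>18n$, the same bounds hold on fold 3, on the same event.*

**Proof:** If there is no large annotator, then $A\le9n$, $X\ge A$ and $Y\le9n$. Otherwise condition on fold 1. By (F1), $\ln|\mathcal H|\le Cd$.

Let $\rho(h)=1-2\,\mathrm{err}(h)$, and let $a$ be the vector with entries $a_i=\sqrt{k_i}\gamma_i$, indexed by the large annotators. Then $Z(h)=\rho(h)a+\bar Z(h)$, where the coordinates of $\bar Z(h)$ are independent, centered and 1-sub-Gaussian. Apply Hoeffding's inequality and Bernstein's inequality for subexponential variables [Vershynin, 2018, Chapter 2]. With probability at least $1-\delta$, all $h\in\mathcal H$ satisfy
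$$|\langle a,\bar Z(h)\rangle|\le C\sqrt{A(d+\ell)},\qquad\big|\|\bar Z(h)\|^2-\mathbb E\|\bar Z(h)\|^2\big|\le C\big(\sqrt{n(d+\ell)}+d+\ell\big).$$
By (7), both bounds are at most $A/1000$.

Let $n'$ be the number of large annotators, and put $A'=\sum_{i\text{ large}}(k_i-1)\gamma_i^2$. Since $\mathbb EZ_i(h)^2=1+\rho(h)^2(k_i-1)\gamma_i^2$,

$$\big|\|Z(h)\|^2-n'-\rho(h)^2A'\big|\le3A/1000.\tag{8}$$

Thus $Y\le\|Z(\hat h)\|^2+9(n-n')\le9n+2A$ on both folds.

If the small annotators contribute at least half of $A$, their unit weights give $X\ge A/2$ on fold 5. This case cannot occur when $A>18n$.

Otherwise $\|a\|^2\ge A/14$ and $A'\ge A/28$. Fold 1 then has at least $K(d+\ell)/14$ instances. By (F2), except with probability $\delta$, some member of $\mathcal H$ has error at most $1/20$, and hence $\rho\ge0.9$. Comparing it with $\hat h$ in (8) gives $\rho(\hat h)^2\ge0.81-0.168>0.64$. On both folds, therefore,
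$$X\ge\sum_ia_i|Z_i(\hat h)|\ge|\langle a,Z(\hat h)\rangle|\ge\frac{0.8A}{14}-\frac A{1000}\ge\frac A{20}.\qquad\text{Q.E.D.}$$

**Lemma 6** *Given folds 1–3, both of the following hold with probability at least $1-2\delta$.*

*(a) If the test in step 5 passes, the weights it selects are admissible.*

*(b) If $A<\sqrt K\,T$ and $\mathrm{err}(\tilde h)\le\epsilon^{1/4}$, the test passes.*

**Proof:** The $R_i$ are independent binomials with parameters $k_i$ and $p_i=\eta_i+\gamma_i\,\mathrm{err}(\tilde h)$. Define
$$\zeta_i=(k_ip_i/2-R_i)_+,\qquad\zeta_i'=(R_i-2k_ip_i)_+.$$
We have $\mathbb Ee^{-R_i}\le e^{-k_ip_i/2}$ and $\mathbb Ee^{R_i}\le e^{2k_ip_i}$, so $\mathbb Ee^{\zeta_i}\le2$ and $\mathbb Ee^{\zeta_i'}\le2$. With probability at least $1-2\delta$, both $\sum_i\zeta_i$ and $\sum_i\zeta_i'$ are at most $n+\ell$. We work on this event.

In both parts, $n\le T$. In (a) this follows from $\lambda\ge r\ge8$, and in (b) it follows from (7). Since $e^r\le\min\{1+\sqrt{T/n},1/\epsilon\}$,

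$$(n+\ell)e^r\le3T.\tag{9}$$

(a) Take $w_i=\omega_i/2$ and $u_i=\omega_i/4$ on $G$, and zero elsewhere. The test gives $U\ge8T$ and $\sum_Gk_i\ge32T/r$. For $i\in G$ we have $k_i\eta_i\le2R_i+2\zeta_i$ and $R_i\le k_ie^{-\omega_i}$. Hence
$$k_i\mathbb Ee^{u_i-w_i\xi}\le k_ie^{-\omega_i/4}+k_i\eta_ie^{3\omega_i/4}\le3k_ie^{-\omega_i/4}+2\zeta_ie^{3r/4}\le k_i/2+2\zeta_ie^{3r/4}.$$
By (9), the first sum in (2) is at most $-16T/r+6Te^{-r/4}\le0$. The last condition in (2) holds because $e^{w_i}\le\epsilon^{-1/2}$ and $u_i\ge2$ on $G$.

(b) Let $b_i=\min\{b(\eta_i),r\}$. Then $\sum_im_ib_i\ge(r/s)V\ge2KT$. We discard three kinds of annotators from this sum.

- Those with $b_i<40$ have $b_i\le80\gamma_i^2$, so they contribute at most $80\sqrt K\,T$.
- Small annotators contribute at most $9nr\le27T$, by (9).
- Large annotators with $\zeta_i'>k_ie^{-r/2}$ contribute at most $7(n+\ell)re^{r/2}\le21T$, again by (9).

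The remaining annotators contribute at least $KT$. Since $\eta_i\le e^{-b_i}$ and $\epsilon\le e^{-r}$, each of them satisfies
$$R_i/k_i\le2\eta_i+2\epsilon^{1/4}+e^{-r/2}\le5e^{-b_i/4}.$$
It follows that $\omega_i\ge b_i/4-\ln5\ge\max\{8,b_i/8\}$. Thus $\sum_Gk_i\omega_i\ge KT/56\ge32T$. Q.E.D.

Our second main result gives the cost of not knowing the rates.

**Theorem 2** *There are absolute constants $c,C,\epsilon_0>0$ such that the following hold for all $d,n\ge1$, $2^d\le N\le\infty$ and $\epsilon,\delta\le\epsilon_0$, where $\lambda=\ln(1+\sqrt{T/n})$.*

*(i) Every class with VC dimension at most $d$ and at most $N$ concepts has a blind learner that satisfies the PAC bound at every plan and every $\eta$ with*
$$V\ge CT(1+s/\lambda).$$

*(ii) There is a plan with $n$ annotators at which every blind learner for $\mathscr C_0$ violates the PAC bound for some $\eta$ with $V\ge cT(1+s/\lambda)$.*

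*(iii) At every plan with all $m_i\ge1$ and $\sum_im_i\ge T$, every blind learner for $\mathscr C_0$ violates the PAC bound for some $\eta$ with $V\ge c(T+\sqrt{nT})$.*

*Remarks:* If $n\le d/\sqrt\epsilon$, then $\lambda\ge\frac14\ln(1/\epsilon)$ and $1+s/\lambda\le5$. In this range, knowing the rates saves only a constant factor in $V$. For $N=\infty$ and fixed $\delta$, the factor grows to order $\ln(1/\epsilon)$ at $n\approx T$, and is of order $\sqrt{n/T}\,\ln(1/\epsilon)$ beyond that.

In the finite setting $d=\lfloor\log_2N\rfloor$, the threshold on $\sum_im_i(1-2\eta_i)^2$ is of order
$$\frac{\ln(N/\delta)}\epsilon+\sqrt{\frac{n\ln(N/\delta)}\epsilon}.$$
Part (iii) shows that this is optimal plan by plan.

**Proof:** (i) The bounds in Lemma 5 imply $\min\{X,X^2/Y\}\ge c\min\{A,A^2/n\}$. By (7), $A^2/n\ge K^2T$.

Suppose $A\ge\sqrt K\,T$. By Lemma 3, the weights $g_i$ are admissible on fold 5. Together with Lemma 6(a), this shows that step 5 uses admissible weights whatever the outcome of the test.

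Suppose instead that $A<\sqrt K\,T$. Then (7) gives $n\le T$ and $A\ge Kn>18n$. On fold 3, therefore, $\min\{X,X^2/Y\}\ge32T/s$. At accuracy $\sqrt\epsilon$, the parameter $T$ is replaced by a number at most $\sqrt\epsilon\,T\le T/s$. Lemmas 2 and 3 now give $\mathrm{err}(\tilde h)\le C_0\sqrt\epsilon\le\epsilon^{1/4}$, except with probability $6\delta$. By Lemma 6, the test passes and the selected weights are admissible.

In both cases the final weights are independent of fold 5, so Lemma 2 applies conditionally on them. The output has error at most $C_0\epsilon$, with total failure probability at most $16\delta$. Rescaling $\epsilon$ and $\delta$ proves (i).

For (ii) and (iii), put $a_0=10^{-8}/4$. We use three constructions.

*Construction 1: any plan with $\sum_im_i\ge T$.* By continuity, some $\eta$ has $V=T/1000$. Every learner fails there, by Theorem 1(ii).

*Construction 2: any plan with $n\ge a_0T$ and all $m_i\ge1$.* Let $p=\min\{\frac12,\frac1{50}\sqrt{T/n}\}$. Independently, make annotator $i$ *active* with probability $p$. Set $\gamma_i=1/\sqrt{m_i}$ if it is active, and $\gamma_i=0$ otherwise. We have $np\ge c\sqrt{nT}\ge8\ell$ when $\epsilon_0$ is small. Thus at least $np/2$ annotators are active except with probability $\delta$.

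Suppose a blind learner satisfies the PAC bound whenever at least $np/2$ annotators are active. Lemma 4(b) with $\beta=2\delta$ then gives an $f$ with $\mathrm{KL}(P_f\|P_0)\ge\epsilon T/20$.

To bound this divergence from above, consider one annotator. Write $m=m_i$ and $\gamma=1/\sqrt m$, and condition on its instances. Under $P_0$, the vector of signs $z_t=y_tf_0(x_t)$ has density
$$1-p+p\prod_{t=1}^m(1+\gamma z_t)\ \ge\ \tfrac12$$
with respect to the uniform law. Under $P_f$, the $j$ coordinates at which $f\ne f_0$ are negated. The KL divergence is at most the $\chi^2$ divergence, which is at most
$$4p^2\big[(1+\gamma^2)^m-(1+\gamma^2)^{m-j}(1-\gamma^2)^j\big]\le8ep^2j/m.$$
Since $\mathbb Ej\le5\epsilon m$ and the annotators are independent, $\mathrm{KL}(P_f\|P_0)\le110\epsilon np^2<\epsilon T/20$. This is a contradiction.

The learner therefore fails at some $\eta$ with at least $np/2$ active annotators. Each of them contributes at least $1$ to $V$, so $V\ge c\sqrt{nT}$. If all $m_i=1$, each contributes $s$, so $V\ge cs\sqrt{nT}$. The latter bound is at least a constant times $sT/\lambda$, because $T/n\le1/a_0$.

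*Construction 3: $n<a_0T$ and $s\ge2$.* Here $dL\ge\ell$, so $dL\ge\epsilon T/2$. Let every annotator supply
$$k=\lfloor10^{-4}T/(n\lambda)\rfloor$$
examples. Since $1\le\lambda\le\sqrt{T/n}$, we have $k\ge2$ and $6k\le T/n\le e^{2\lambda}$. Choose each $\eta_i$ independently and uniformly from $\{0,1/k\}$. With probability at least $1/2$, at least half of the annotators are perfect.

Suppose a blind learner satisfies the PAC bound at all such $\eta$. Lemma 4(b) with $\beta=2/3$ gives an $f$ with
$$\mathrm{KL}(P_f\|P_0)\ge dL/45-\ln2\ge\epsilon T/100,$$
where the last step uses that $\delta$ is small.

Now consider the law of one annotator's noise vector, averaged over its rate. Changing one sign changes the probability of the vector by a factor of at most $6k$. Indeed, a vector with exactly one error has probability between $1/(2ek)$ and that of the error-free vector. Between two neighboring vectors that both contain errors, the ratio is $k-1$. Consequently,
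$$\mathrm{KL}(P_f\|P_0)\le5\epsilon nk\ln(6k)\le\epsilon T/1000,$$
a contradiction. The learner fails at some $\eta$ with $V\ge snk/2\ge csT/\lambda$.

Constructions 1 and 2 prove (iii). For (ii), Construction 1 suffices if $s/\lambda\le2$. Otherwise use Construction 2 with all $m_i=1$ when $n\ge a_0T$. When $n<a_0T$, we have $s>2\lambda\ge2$, and Construction 3 applies. Q.E.D.

## 3 Cost Optimal Mechanism Design over All Learners

Let a label with noise rate $\eta$ cost its annotator $\kappa(\eta)>0$. Call a plan **sufficient** if it is feasible for every class with parameters $d$ and $N$. With complete information, Theorem 1 shows that the cheapest sufficient plan costs $\Theta(T\min_i\kappa(\eta_i)/\psi(\eta_i))$, and that one annotator is enough to attain this order. We now turn to strategic annotators.

### 3.1 The auction model

We use the model of [Garg et al., 2012] on an interval $[0,\bar\eta]$, for any $\bar\eta<1/2$. The private rates are independent, with positive densities $\phi_i$ and distribution functions $\Phi_i$. The cost $\kappa$ is continuously differentiable and strictly decreasing. A mechanism maps bids to integer allocations $a_i$ and payments $p_i$, and annotator $i$ has utility $p_i-a_i\kappa(\eta_i)$.

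A mechanism is *DSIC* if truthful bidding is a dominant strategy. It is *BIC* if truthful bidding is optimal in expectation when the others are truthful. It is *IR* if every truthful annotator has nonnegative expected utility. The *virtual cost* is
$$v_i(\eta)=\kappa(\eta)-\frac{1-\Phi_i(\eta)}{\phi_i(\eta)}\kappa'(\eta)>0.$$

We use the payment identity of [Myerson, 1981], in the form of Theorem 2 and equation (17) of [Garg et al., 2012]. Its derivation does not depend on the endpoint of the interval. It states that a BIC and IR mechanism pays at least $\mathbb E\sum_iv_i(\eta_i)a_i(\eta)$ in expectation, with equality for the payment rule

$$p_i(\eta)=a_i(\eta)\kappa(\eta_i)-\int_0^{\eta_i}a_i(t,\eta_{-i})\kappa'(t)\,dt.\tag{10}$$

Let $OPT$ be the infimum of the expected payment over all BIC and IR mechanisms that buy a sufficient plan at every truthful profile. This benchmark leaves the learning algorithm free, whereas the benchmark of [Garg et al., 2012] admits only plans satisfying (1).

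### 3.2 An approximately optimal auction

**Algorithm 3.** *Select the bidder with the least $v_i(\eta_i)/\psi(\eta_i)$, breaking ties by index. Buy $\lceil C_1T/\psi(\eta_i)\rceil$ examples from this bidder and none from the others. Pay according to (10).*

**Theorem 3** *Suppose each $v_i/\psi$ is non-increasing. Then Algorithm 3 is DSIC and IR, buys a sufficient plan at every truthful profile, and has expected payment at most $2000\,C_1\cdot OPT$.*

**Proof:** A winner who raises the bid remains the winner, and the allocation does not decrease. Fix the other bids, and write $a(t)$ for the allocation at bid $t$. Under (10), the truthful utility is $\int_0^{\eta_i}a(t)|\kappa'(t)|\,dt\ge0$. It exceeds the utility of bidding $z$ by
$$\int_z^{\eta_i}(a(t)-a(z))|\kappa'(t)|\,dt\ge0.$$
This proves IR and DSIC. The plan is sufficient by Theorem 1(i).

Let $\varrho=\min_iv_i(\eta_i)/\psi(\eta_i)$. Since $C_1T/\psi\ge1$, our allocation has virtual cost at most $2C_1T\varrho$. By Theorem 1(ii), every sufficient plan has virtual cost at least $\varrho V\ge\varrho T/1000$. Take expectations and apply the payment identity. Q.E.D.

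The regularity condition has the same form as that of [Garg et al., 2012]. It holds, for example, for uniform priors and $\kappa(\eta)=e^{-\alpha\eta}$ with $\alpha$ large enough, because $\ln\psi$ is Lipschitz on $[0,\bar\eta]$.

## 4 Conclusion

One linear inequality describes the feasible annotation plans up to absolute constants, for every VC dimension, class size and vector of noise rates. Hiding the rates from the learner multiplies its threshold by $\Theta(1+s/\ln(1+\sqrt{T/n}))$. Three questions remain. (1) Our lower bounds concern the worst class with given $d$ and $N$, and particular classes may need fewer labels. (2) When $s$ is large, the blind threshold is shown to be optimal for the worst plan with $n$ annotators, and a description for each plan is open. (3) Our learners are not computationally efficient in general, and we have not optimized the constants.
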